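# On Singular Hypersurfaces of Piecewise Smooth Functions and B-Differentiable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Tseng proved that the smooth points of a piecewise smooth (PS) function form a locally disconnected set around any point where strict differentiability fails. We obtain a stronger conclusion without using smooth pieces. Let $f$ be locally Lipschitzian and directionally differentiable on an open subset of $\mathbf R^n$, $n\ge2$. Suppose that its B-subdifferential at one point has length zero and is not a singleton. Then every small ball around that point is separated by a relatively closed set on which strict differentiability fails, and a dense open part of this set is a Lipschitz hypersurface of nondifferentiability points. For semismooth $f$, total disconnectedness can replace length zero. Directional differentiability cannot be omitted. We also characterize removable sets: for $1\le r\le k$, a set is removable for the $C^r$ smoothness of piecewise $C^k$ functions if and only if it contains no $C^{k-r+1}$ hypersurface. Finally, we answer a question of Qi and Tseng. The B-subdifferential of an almost smooth function equals its principal part when $n=2$, but need not when $n\ge3$. For weakly almost smooth functions, equality can fail for every $n\ge2$.

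**Key Words.** Piecewise smooth function, semismooth function, B-subdifferential, removable set, hypersurface.

**AMS Subject Classification.** 26B05, 26B35, 49J52

## 1 Introduction

Many nonsmooth functions in optimization are obtained by selecting continuously among finitely many smooth functions. Such **piecewise smooth (PS)** functions [11] cannot have arbitrary singularities. Rockafellar [10] showed that in two or more variables they have no isolated nonsmooth points. Qi and Tseng [9] extended this by showing that a PS function is strictly differentiable wherever its smooth point set is locally connected; see Theorem 1. Two questions remain. Which property of PS functions is responsible for this behavior? And exactly which sets are too small, or too rough, to carry their singularities?

Hypersurfaces of singular points are known to arise under convexity assumptions. Albano and Cannarsa [1] studied the propagation of singularities of semiconcave functions. Kitagawa and McCann [5, Theorem 2.3] showed that two convex functions whose subgradients are strongly separated by a hyperplane coincide along the graph of a difference of convex functions. Miura and Tanaka [8] obtained a hypersurface structure for the singular sets of distance functions. For directionally differentiable Lipschitzian functions, Luiro [6] gave upper bounds on the singular set, extending the study of convex functions in [13]. Our concern is with lower bounds in the absence of convexity. The closest result of this kind outside the PS class is Malý's Darboux theorem [7], which treats gradients of everywhere differentiable functions.

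Our first contribution is a necessary and sufficient replacement for the connectedness condition in [9, Corollary 1]. A set is removable for PS functions exactly when it contains no $C^1$ hypersurface. The set need not be closed, and it may separate the domain. We prove this for all orders of smoothness; see Theorem 2 and Corollary 1.

Our second and main contribution removes the PS assumption from the theorem of Qi and Tseng. For a locally Lipschitzian, directionally differentiable function, a condition on the B-subdifferential at a single point already forces a separating singular set, a dense open part of which is a hypersurface; see Theorem 3 and Corollary 2. Every countable B-subdifferential with more than one element satisfies the condition. Example 1 shows that Lipschitz continuity alone is insufficient, even for a B-subdifferential with two elements.

In Section 4 we show that the regularity of this hypersurface is optimal, and we apply the results to almost smooth functions. We also settle the question on principal parts posed before Theorem 4 of [9].

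Throughout, $O\subseteq\mathbf R^n$ is nonempty and open, $n\ge2$, and $\mathbf B_\varepsilon(x)$ is the open Euclidean ball. Connectedness has its topological meaning, and **length** means one-dimensional Hausdorff measure. For a locally Lipschitzian $f:O\to\mathbf R$, let $F_f\supseteq S_f\supseteq X_f$ be the sets where $f$ is differentiable, strictly differentiable, and smooth (continuously differentiable), respectively. The **B-subdifferential** and its **principal part** are

$$\partial_Bf(x):=\{\lim\nabla f(x^j):x^j\to x,\ x^j\in F_f\},\qquad \partial_Pf(x):=\{\lim\nabla f(x^j):x^j\to x,\ x^j\in S_f\}.$$

Both mappings are locally bounded and have closed graphs. We have $x\in S_f$ if and only if $\partial_Bf(x)$ is a singleton, and $\nabla f$ is continuous on $S_f$. When $X_f$ is dense, replacing $S_f$ by $X_f$ leaves $\partial_Pf$ unchanged, so our definition agrees with that of [9].

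We call $f$ **B-differentiable** if it is locally Lipschitzian and directionally differentiable on $O$. Then $f'(x;\cdot)$ is Lipschitzian and $f(x+z)-f(x)-f'(x;z)=o(\|z\|)$ [11]. Such an $f$ is **semismooth** if, for each $x\in O$,

$$f(y)-f(x)-g^T(y-x)=o(\|y-x\|)\quad\text{as }y\to x,\text{ uniformly in }g\in\partial_Bf(y).$$

It is **strongly semismooth** if this remainder is $O(\|y-x\|^2)$.

We use two standard facts. The first follows from [4, Theorems 2.3.7 and 2.5.1], and the second from the extension theorem for Lipschitzian functions.

**P1** Let $G\subseteq O$ be open and $K$ compact and convex. The following are equivalent: $\nabla f\in K$ almost everywhere on $G$; $\partial_Bf(x)\subseteq K$ for all $x\in G$; and $f(y)-f(x)\le\max_{g\in K}g^T(y-x)$ whenever $[x,y]\subseteq G$.

**P2** Let $\|\nu\|=1$ and $\theta<1$. If $|\nu^T(y-x)|\le\theta\|y-x\|$ for all $x,y\in A$, then $A$ lies in the graph of a function on $\nu^\perp$ with Lipschitz constant $\theta/\sqrt{1-\theta^2}$.

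## 2 Piecewise Smooth Functions

We first fix the class of functions and recall the theorem to be improved.

**Definition 1** *Let $1\le k\le\infty$. A continuous $f:O\to\mathbf R$ is **piecewise $C^k$** if there are $f_1,\dots,f_N\in C^k(O)$ with $f(x)\in\{f_1(x),\dots,f_N(x)\}$ for all $x\in O$. For $k=1$ we call $f$ **PS**.*

Given such a representation, put

$$O_i:=\operatorname{int}\{x\in O:f(x)=f_i(x)\},\qquad I(x):=\{i:x\in\operatorname{cl}O_i\}.$$

The sets $\{f=f_i\}$ form a finite relatively closed cover of $O$, so $\bigcup_iO_i$ is dense. Hence $I(x)\ne\emptyset$. Also, $f(x)=f_i(x)$ for $i\in I(x)$, and $I(y)\subseteq I(x)$ for $y$ near $x$. PS functions are semismooth and have finite B-subdifferentials [9, 11].

**Theorem 1** (Qi and Tseng [9, Theorem 2(c)]) *Let $f$ be PS on $O$ and smooth on a dense set $X\subseteq O$, and let $\bar x\in O\setminus X$. If $X\cap\mathbf B_\varepsilon(\bar x)$ is path connected for all small $\varepsilon>0$, then $\bar x\in S_f$.*

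The next definition describes the singular sets that we shall find.

**Definition 2**

*(a) A nonempty set $M$ is a **Lipschitz hypersurface** if each of its points has a neighborhood that, in suitable orthonormal coordinates, has the form $G=G'\times J$, with $M\cap G$ the graph of a Lipschitzian function $\varphi:G'\to J$. Here $G'$ is an open ball in $\mathbf R^{n-1}$ and $J$ is an open interval. We call $G$ a **box**, and its parts $G^+,G^-$ above and below the graph its **sides**. If the functions $\varphi$ can be chosen B-differentiable or $C^k$, then $M$ is a **B-hypersurface** or a **$C^k$ hypersurface**, respectively.*

*(b) Let $D\subseteq O$ be an open ball centered at $\bar x$. A set $W$ with $\bar x\in W\subseteq D$ is a **wall through $\bar x$** if $D\setminus W$ is a union of finitely many disjoint open sets, called **chambers**, and each point of $W$ lies in the closures of at least two chambers.*

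If a dense set $X$ misses a wall through $\bar x$, then $X\cap V$ is disconnected for every small open neighborhood $V$ of $\bar x$. The following lemma shows that a wall cannot occupy only part of a hypersurface.

**Lemma 1** *Suppose that, near one of its points $x$, a wall $W$ is contained in a Lipschitz hypersurface $M$. Then $W\cap G=M\cap G$ for every sufficiently small box $G$ of $M$ around $x$, and the sides of $G$ lie in different chambers.*

**Proof.** Each side is connected and misses $W$, so it lies in one chamber. The union of the sides is dense in $G$, and $G$ meets at least two chambers. Hence these two chambers differ. Every point of $M\cap G$ is in the closure of both, so it belongs to no chamber. □

We say that $f$ has an **expansion of order $r$** at $x$ if $f(x+z)=p(z)+o(\|z\|^r)$ for some polynomial $p$ of degree at most $r$. For $r=1$ this is differentiability. Below, $r$ is an integer with $1\le r\le k$, and $k-r+1=\infty$ if $k=\infty$.

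**Theorem 2** *Let $f$ be piecewise $C^k$ on $O$. Suppose that the functions $f_i$, $i\in I(\bar x)$, do not all have the same Taylor polynomial of order $r$ at $\bar x$. Then there is a wall $W$ through $\bar x$ with the following properties.*

*(a) A dense, relatively open subset $M$ of $W$ is a $C^{k-r+1}$ hypersurface.*

*(b) At no point of $M$ does $f$ have an expansion of order $r$.*

*(c) If $r=1$, then $W\cap S_f=\emptyset$.*

**Proof.** Partition $I(\bar x)$ into classes $I_1,\dots,I_m$, $m\ge2$, according to the Taylor polynomial of order $r$ at $\bar x$. Choose a ball $D\subseteq O$ centered at $\bar x$ so small that, at every $x\in D$, we have $I(x)\subseteq I(\bar x)$ and functions from different classes have different Taylor polynomials of order $r$.

The open sets $P_l:=D\cap\bigcup_{i\in I_l}O_i$ are then disjoint, and their union is dense in $D$. Let $W$ consist of the points of $D$ in the closures of at least two of them. The sets

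$$U_l:=D\setminus\bigcup_{l'\ne l}\operatorname{cl}P_{l'}$$

are open, satisfy $P_l\subseteq U_l\subseteq\operatorname{cl}P_l$, and partition $D\setminus W$. Thus $W$ is a wall through $\bar x$.

(a) For $x\in W$, choose $i,j\in I(x)$ in different classes. Then $f_i-f_j$ vanishes at $x$, but one of its derivatives of order at most $r$ does not. Taking such a derivative of least order, we find a multi-index $\alpha$ with $|\alpha|\le r-1$ such that $x$ belongs to

$$M_{ij\alpha}:=\{y\in D:\partial^\alpha(f_i-f_j)(y)=0,\ \nabla\partial^\alpha(f_i-f_j)(y)\ne0\}.$$

Each nonempty $M_{ij\alpha}$ is a $C^{k-r+1}$ hypersurface and a countable union of compact sets. Since $W$ is locally compact, Baire's theorem shows that every nonempty relatively open subset of $W$ contains another one lying in a single $M_{ij\alpha}$. Lemma 1 now gives (a).

(b) Suppose that $f(x+z)=p(z)+o(\|z\|^r)$ at some $x\in M$, with $\deg p\le r$. Let $T_i$ be the Taylor polynomial of order $r$ of $f_i(x+\cdot)$ at $0$. By Lemma 1, the two sides of $M$ at $x$ lie in chambers $U_l$ and $U_{l'}$ with $l\ne l'$.

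For each $z$ in an open half-space, $x+tz\in U_l$ for all small $t>0$. Hence some $i\in I_l$ satisfies $f(x+tz)=f_i(x+tz)$ along a sequence $t\downarrow0$. The polynomial $t\mapsto p(tz)-T_i(tz)$ is $o(t^r)$ along this sequence, so it is zero. Thus $\prod_{i\in I_l}(p-T_i)$ vanishes on a half-space, and $p=T_i$ for some $i\in I_l$. Likewise $p=T_j$ for some $j\in I_{l'}$. This contradicts the choice of $D$.

(c) For $x,i,j$ as in (a), the vectors $\nabla f_i(x)$ and $\nabla f_j(x)$ are distinct elements of $\partial_Bf(x)$. □

The hypersurface need not contain $\bar x$ itself. For example, the nonsmooth set of $\max\{0,x_1,x_2\}$ contains no $C^1$ curve through the origin. The order $k-r+1$, however, is exact.

**Corollary 1** *For an arbitrary set $Z\subseteq O$, the following are equivalent.*

*(a) $Z$ contains no $C^{k-r+1}$ hypersurface.*

*(b) Every piecewise $C^k$ function on $O$ that has an expansion of order $r$ at each point of $O\setminus Z$ is $C^r$ on $O$.*

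*(c) Every piecewise $C^k$ function on $O$ that is $C^\infty$ near each point of $O\setminus Z$ is $C^r$ on $O$.*

**Proof.** Assume (a), and let $f$ be as in (b). By Theorem 2, for $|\alpha|\le r$ the value $u_\alpha(x):=\partial^\alpha f_i(x)$ does not depend on $i\in I(x)$. Since $I(y)\subseteq I(x)$ for $y$ near $x$, each $u_\alpha$ is continuous. For the same reason, if $|\alpha|<r$, then $u_\alpha$ is differentiable with partial derivatives $u_{\alpha+e_l}$. Hence $f=u_0$ is $C^r$, which proves (b). Clearly (b) implies (c).

Now suppose that $Z$ contains a $C^s$ hypersurface $M$, where $s:=k-r+1$. Take a box $G\subseteq O$ around a point of $M$, which we make the origin. Put $\rho(x):=x_n-\varphi(x')$. Choose $\chi\in C_c^\infty(G)$ equal to $1$ near $0$, and let $A:=M\cap\operatorname{supp}\chi$. We construct $g\in C^k(G)$, of class $C^\infty$ off $A$, such that

$$g(x)=\big(\nabla\rho(a)^T(x-a)\big)^r+o(\|x-a\|^r)\qquad\forall a\in A.\tag{1}$$

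If $k=\infty$, take $g=\rho^r$. Otherwise, let $q_a$ be the Taylor polynomial of order $s$ of $\rho$ at $a$, and let $p_a$ be the Taylor polynomial of order $k$ of $q_a^r$ at $a$. Let $a,b\in A$ with $t:=\|a-b\|\to0$. Uniformly on $\mathbf B_{2t}(a)$, we have $q_a,q_b=O(t)$ and $q_a-q_b=o(t^s)$. Therefore

$$p_a-p_b=q_a^r-q_b^r+O(t^{k+1})=o(t^k)$$

on that ball. Rescaling and using the equivalence of norms on polynomials of degree at most $k$, we obtain

$$\partial^\alpha(p_a-p_b)(a)=o(\|a-b\|^{k-|\alpha|}),\qquad|\alpha|\le k,$$

uniformly on the compact set $A$. Under this condition, Whitney's extension theorem [12] provides a $C^k$ function $g$, of class $C^\infty$ off $A$, with Taylor polynomial $p_a$ at each $a\in A$. This gives (1).

Define $f:=\chi g$ on $G^+$ and $f:=0$ elsewhere. Then $f$ is a continuous selection of $\chi g$ and $0$, and it is $C^\infty$ off $A\subseteq Z$. Since $f(te_n)=\max\{t,0\}^r+o(|t|^r)$, it is not $C^r$. Thus (c) fails. □

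For instance, let $Z\subset\mathbf R^2$ be the graph of a continuous nowhere differentiable function. It disconnects every ball centered on it, so Theorem 1 does not apply with $X=\mathbf R^2\setminus Z$. Nevertheless, every PS function differentiable off $Z$ is smooth. The graph of a primitive of the same function is removable for $(k,r)=(2,1)$, but not for $(k,r)=(1,1)$ or $(2,2)$.

## 3 B-Differentiable Functions

We now dispense with the smooth pieces. The implicit function theorem is no longer available, and two lemmas take its place. The first contains facts of a known type (compare [3, 6, 13]); we include the short proof.

**Lemma 2** *Let $f$ be B-differentiable on $O$, where $n=1$ is also allowed.*

*(a) For each $\varepsilon>0$, $O$ is a countable union of relatively closed sets $A$ with the following property. There are $R>0$ and a continuous positively homogeneous function $h$ such that, for $x\in A$ and $y\in O\cap\mathbf B_R(x)$,*

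$$|f(y)-f(x)-h(y-x)|\le\varepsilon\|y-x\|,\tag{2}$$

*and, if $f$ is semismooth, also*

$$|f(y)-f(x)-g^T(y-x)|\le\varepsilon\|y-x\|\qquad\forall g\in\partial_Bf(y).\tag{3}$$

*(b) $S_f$ is dense in $O$. If $f$ is semismooth, then $O\setminus S_f$ has measure zero, and $\partial_Pf(x)$ has more than one element for every $x\notin S_f$.*

**Proof.** (a) Let $R$ range over $1,\frac12,\frac13,\dots$, and let $h$ range over a countable family whose restrictions are dense in the continuous functions on the unit sphere. For each pair $(R,h)$, let $A$ be the set of all $x$ with the stated property. These sets are relatively closed by continuity, and they cover $O$ by the definitions.

(b) By Baire's theorem, the interiors of the sets $A$ have dense union. By (2), any two gradients at points of the same $A$ differ by at most $2\varepsilon$. Thus $\operatorname{diam}\partial_Bf\le2\varepsilon$ on a dense open set. Intersecting these sets for $\varepsilon=1/j$ shows that $S_f$ is dense.

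Let $f$ be semismooth. For each $x\notin S_f$ there are rational vectors $a\ne b$, both within $\varepsilon:=\|a-b\|/8$ of $\partial_Bf(x)$. Suppose that $x$ and $y$ have this property for the same $a,b$, lie in the same set $A$ for this $\varepsilon$, and satisfy $\|y-x\|<R$. Then (3) gives

$$|(a-b)^T(y-x)|\le4\varepsilon\|y-x\|=\tfrac12\|a-b\|\,\|y-x\|.$$

By P2, countably many Lipschitz graphs cover $O\setminus S_f$, so this set is null. Finally, if $\partial_Pf(x)=\{p\}$, then every closed ball centered at $p$ contains $\nabla f$ almost everywhere near $x$. By P1, $\partial_Bf(x)=\{p\}$. □

**Lemma 3** *Let $G$ be a box of a Lipschitz hypersurface $M$, and let $f$ be B-differentiable on $G$. Suppose that $\nabla f\in K^\pm$ almost everywhere on $G^\pm$, where $K^+$ and $K^-$ are disjoint compact convex sets. Then $M\cap G$ is a B-hypersurface disjoint from $F_f$.*

**Proof.** Take any point of $M\cap G$ as the origin. As $t\downarrow0$, the functions $(f(tz)-f(0))/t$ converge to $h(z):=f'(0;z)$. The functions $\varphi_t(z'):=\varphi(tz')/t$ vanish at $0$ and have a common Lipschitz constant. Hence every sequence $t\downarrow0$ has a subsequence along which they converge locally uniformly to some $\psi$.

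Pass to the limit in the inequality of P1 on segments lying strictly above, or strictly below, the graph of $\psi$. We find that $\nabla h\in K^+$ almost everywhere above this graph and $\nabla h\in K^-$ almost everywhere below it. Thus $h$ is not linear, so $0\notin F_f$.

The limit $\psi$ is unique, since between two different limit graphs we would have $\nabla h\in K^+\cap K^-$ almost everywhere on a nonempty open set. Hence $\varphi$ is directionally differentiable at the chosen point. □

We can now prove the main result. Part (a) combines Baire's theorem with a ball touching the exceptional set, a device familiar from the Darboux property of gradients [7].

**Theorem 3** *Let $f$ be B-differentiable on $O$ and let $\bar x\in O$. Suppose that one of the following holds.*

*(a) $\partial_Bf(\bar x)$ is the union of $m\ge2$ nonempty compact sets whose convex hulls are pairwise disjoint.*

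*(b) $f$ is semismooth and $\partial_Pf(\bar x)$ is disconnected.*

*Then there is a wall $W$ through $\bar x$ with $W\cap S_f=\emptyset$, and a dense, relatively open subset of $W$ is a B-hypersurface disjoint from $F_f$.*

**Proof.** In each case we construct $W$. Call a point of $W$ *regular* if, near that point, $W$ is a B-hypersurface disjoint from $F_f$. Regular points form a relatively open set, so we need only show that $W$ is a wall in which they are dense.

(a) Enclose the $m$ compact sets in bounded open convex sets $\Omega_1,\dots,\Omega_m$ at mutual distances at least $\delta>0$. Choose a ball $D\subseteq O$ centered at $\bar x$ on which $\partial_Bf(x)\subseteq\bigcup_i\Omega_i$. Define

$$U_i:=\{x\in D:\partial_Bf(x)\subseteq\Omega_i\},\qquad W:=D\setminus\bigcup_iU_i.$$

The $U_i$ are disjoint and open, $\bar x\in W$, and $W\cap S_f=\emptyset$.

Let $V\subseteq D$ be any open set meeting $W$, and put $\varepsilon:=\delta/(40n)$. Lemma 2(a) and Baire's theorem, applied to $W\cap V$, give a function $h$ and a ball $B=\mathbf B_R(x^0)\subseteq V$ with $x^0\in W$, such that (2) holds for all $x\in W\cap B$ and $y\in B$. Let $T$ be the set of limits of

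$$\frac{y-x}{\|y-x\|},\qquad x,y\in W,\quad x\ne y,\quad x,y\to x^0.$$

We claim that $T$ omits at least one coordinate vector $e_l$.

Suppose not. Fix $z\in\mathbf R^n$. For distinct $x,y\in W$ near $x^0$, put $w:=y+\|y-x\|z$, and apply (2) to the pairs $(x,w)$, $(y,w)$ and $(x,y)$. Divide by $\|y-x\|$ and let $(y-x)/\|y-x\|\to e_l$. This gives the case $t=1$ of

$$|h(z+te_l)-h(z)-th(e_l)|\le\varepsilon\big(\|z+te_l\|+\|z\|+|t|\big).$$

The case $t\ge0$ follows by homogeneity, and the case $t<0$ by exchanging $z$ and $z+te_l$. Adding one coordinate at a time, we get $|h(z)-p^Tz|\le3n\varepsilon\|z\|$, where $p:=(h(e_1),\dots,h(e_n))$. With $\eta:=4n\varepsilon=\delta/10$, it follows that

$$|f(y)-f(x)-p^T(y-x)|\le\eta\|y-x\|\qquad\forall x\in W\cap B,\ y\in B.\tag{4}$$

Take any $y\in F_f\cap\mathbf B_{R/2}(x^0)$, and let $i$ be the index with $\nabla f(y)\in\Omega_i$. We show that

$$\operatorname{dist}(p,\Omega_i)\le3\eta.\tag{5}$$

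If $y\in W$, this is immediate from (4). Otherwise $y\in U_i$. The distance $\rho:=\operatorname{dist}(y,W)$ is less than $R/2$ and is attained at some $x\in W\cap B$. The ball $\mathbf B_\rho(y)$ is connected and misses $W$, so it lies in $U_i$. For a unit vector $e$, apply (4) to the pairs $(x,y)$ and $(x,y+\rho e)$, and use P1 on this ball. We obtain

$$\rho\,p^Te-3\eta\rho\le f(y+\rho e)-f(y)\le\rho\max_{g\in\operatorname{cl}\Omega_i}g^Te.$$

Since $\Omega_i$ is convex and $e$ is arbitrary, (5) follows.

As $6\eta<\delta$, only one index $i$ can satisfy (5). Hence $\partial_Bf(x^0)\subseteq\operatorname{cl}\Omega_i$, which forces $x^0\in U_i$. This contradiction proves the claim.

Since $T=-T$, both $e_l$ and $-e_l$ lie outside $T$. By P2 with $\nu=e_l$, the set $W$ is contained in a Lipschitz graph near $x^0$. In particular, it is null there. If $x^0$ were in the closure of at most one $U_i$, then $\nabla f$ would lie in a single $\Omega_i$ almost everywhere near $x^0$, and P1 would again give $x^0\in U_i$. So $x^0$ lies in the closures of two of the $U_i$.

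Points with this last property form a closed set, and they are dense in $W$ because $V$ was arbitrary. Therefore $W$ is a wall. Lemmas 1 and 3 now show that $x^0$ is regular, and hence regular points are dense.

(b) Cover $\partial_Pf(\bar x)$ by open sets $\Omega_1,\Omega_2$ at distance $\delta>0$, each of which meets it. Choose a ball $D\subseteq O$ centered at $\bar x$ on which $f$ has a Lipschitz constant $L$ and $\nabla f(S_f\cap D)\subseteq\Omega_1\cup\Omega_2$. Define

$$P_i:=\{x\in S_f\cap D:\nabla f(x)\in\Omega_i\},\qquad U_i:=D\setminus\operatorname{cl}P_{3-i},\qquad W:=D\cap\operatorname{cl}P_1\cap\operatorname{cl}P_2.$$

Continuity of $\nabla f$ on $S_f$ gives $P_i\subseteq U_i$, and density of $S_f$ gives $U_i\subseteq\operatorname{cl}P_i$. Thus $W$ is a wall through $\bar x$ with chambers $U_1,U_2$. Moreover,

$$\partial_Bf(x)\cap\operatorname{cl}\Omega_i\ne\emptyset\qquad\forall x\in U_i\cup W,\tag{6}$$

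so $W\cap S_f=\emptyset$.

Let $V\subseteq D$ be an open set meeting $W$, and let $\varepsilon>0$ be small. The constants in $O(\cdot)$ below depend only on $\delta$ and $L$. As $a$ and $b$ range over countable dense subsets of $\Omega_1$ and $\Omega_2$, the relatively closed sets

$$\{x\in W:\operatorname{dist}(a,\partial_Bf(x))\le\varepsilon,\ \operatorname{dist}(b,\partial_Bf(x))\le\varepsilon\}$$

cover $W$. Intersect them with the sets of Lemma 2(a) and apply Baire's theorem. We obtain $a,b,h$ and a ball $B\subseteq V$, centered at some $x^0\in W$, such that $W\cap B$ lies in the displayed set and (2), (3) hold for all $x\in W\cap B$ and $y\in B$. In particular,

$$|f(\tilde x)-f(x)-a^T(\tilde x-x)|\le2\varepsilon\|\tilde x-x\|\qquad\forall x,\tilde x\in W\cap B,\tag{7}$$

and the same holds with $b$ in place of $a$.

Put $\nu:=(a-b)/\|a-b\|$. Then $|\nu^T(\tilde x-x)|\le(4\varepsilon/\delta)\|\tilde x-x\|$ on $W\cap B$. By P2 and Lemma 1, near $x^0$ the wall is a graph over $\nu^\perp$ with Lipschitz constant $O(\varepsilon)$.

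Let $y\notin W$ lie in a sufficiently small box $G$ around $x^0$, and let $g\in\partial_Bf(y)$. Write $y=x\pm t\nu$ with $x\in W\cap G$ and $t>0$. By (2) and (3),

$$|g^T(\pm\nu)-h(\pm\nu)|\le2\varepsilon.\tag{8}$$

For each unit vector $e\perp\nu$, there is a point $\tilde x=x+te+O(\varepsilon t)\nu$ in $W\cap B$. Applying (3) to $(x,y)$ and $(\tilde x,y)$ gives $f(\tilde x)-f(x)-g^T(\tilde x-x)=O(\varepsilon t)$. Together with (7) and $\|g-a\|\le2L+\varepsilon$, this yields

$$(g-a)^Te=O(\varepsilon).\tag{9}$$

By (8) and (9), there are closed balls $K^\pm$ of radius $O(\varepsilon)$ with $\partial_Bf(y)\subseteq K^\pm$ for all $y\in G^\pm$. By Lemma 1 and (6), one of them meets $\operatorname{cl}\Omega_1$ and the other meets $\operatorname{cl}\Omega_2$. They are therefore disjoint if $\varepsilon$ was chosen small enough in terms of $\delta$ and $L$. By Lemma 3, $x^0$ is regular. □

**Corollary 2** *Let $f$ be B-differentiable on $O$ and let $\bar x\in O$. Suppose that $\partial_Bf(\bar x)$ has length zero, or that $f$ is semismooth and $\partial_Bf(\bar x)$ is totally disconnected. Then each of the following conditions implies $\bar x\in S_f$.*

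*(a) $\bar x$ has arbitrarily small open neighborhoods $V$ for which $S_f\cap V$ is connected.*

*(b) Some neighborhood of $\bar x$ contains no B-hypersurface of nondifferentiability points of $f$.*

**Proof.** Suppose that $\bar x\notin S_f$. If $\partial_Bf(\bar x)$ has length zero, project it onto the line through two of its elements. The projection is null, so it omits a point between these two elements. The corresponding hyperplane splits $\partial_Bf(\bar x)$ as required in Theorem 3(a).

In the semismooth case, $\partial_Pf(\bar x)$ is totally disconnected and, by Lemma 2(b), has more than one element. So Theorem 3(b) applies. In either case, the resulting wall rules out both (a) and (b). □

Theorem 1 is a special case of part (a). Indeed, under its hypotheses $\partial_Bf(\bar x)$ is finite, and $S_f\cap\mathbf B_\varepsilon(\bar x)$ has the dense connected subset $X\cap\mathbf B_\varepsilon(\bar x)$.

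The next example shows that finiteness of the B-subdifferential is not enough by itself.

**Example 1** Let $C$ be the ternary Cantor set, and let $c$ be the Cantor function, extended by $0$ to the left and by $1$ to the right. Put $w(s):=\max\{s,0\}^2$. For $x\in\mathbf R^2$, let $t(x)$ be the unique solution of $t+w(x_1)c(t)=x_2$, and define

$$f(x):=x_2-t(x)=w(x_1)\,c(t(x)).$$

Since $c$ is nondecreasing and $0\le c\le1$, we have $|t(x)-t(y)|\le|x_2-y_2|+|w(x_1)-w(y_1)|$. Thus $f$ is locally Lipschitzian.

The set $X:=\{x:x_1<0\text{ or }t(x)\notin C\}$ is open and dense. On $X$, the function $f$ is locally a constant multiple of $w(x_1)$, so it is smooth. Each set $X\cap\mathbf B_\varepsilon(0)$ is path connected. To see this, start at a point with $x_1\ge0$ and decrease $x_1$ to $0$ with $t$ fixed. The norm does not increase, and the path can then enter the left half-disc.

Let $x\in F_f$. Then $|\partial_1f(x)|\le2|x_1|$, and $\partial_2f(x)=0$ unless $x_1>0$ and $t(x)\in C$. In the latter case, the Cantor intervals of length $3^{-j}$ containing $t(x)$ correspond to intervals of length $3^{-j}+w(x_1)2^{-j}$ containing $x_2$. Hence $\partial_2t(x)=0$ and $\partial_2f(x)=1$. This case occurs arbitrarily near $0$, since otherwise P1 would make $f$ independent of $x_2$ near $0$. Consequently,

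$$\partial_Bf(0)=\{(0,0),(0,1)\}.$$

Thus Theorem 3(a) and Corollary 2(a) fail without directional differentiability.

## 4 Sharpness and Applications

Several constructions below smooth a Lipschitzian function away from a prescribed closed set. We use the standard method of mollification with a variable radius, in the following form. The proof is in the Appendix. Fix a $C^\infty$ probability density $\kappa$ supported in $\mathbf B_1(0)$.

**Lemma 4** *Let $u$ have Lipschitz constant $L$ on an open set $G$. Let $E\subset G$ be relatively closed, let $\mathcal U$ be a family of open sets with union $G\setminus E$, and let $0<\eta<1$. There is a nonnegative $d\in C^\infty(\mathbf R^n)$, positive exactly on $G\setminus E$, such that $\|\nabla d\|\le\eta$ and each ball $\mathbf B_{d(x)}(x)$, $x\in G\setminus E$, lies in a member of $\mathcal U$. The function*

$$v(x):=\int u(x+d(x)z)\,\kappa(z)\,dz$$

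*is Lipschitzian on $G$, is $C^\infty$ on $G\setminus E$, and satisfies $|v-u|\le Ld$ and*

$$\Big\|\nabla v(x)-\int\nabla u(x+d(x)z)\,\kappa(z)\,dz\Big\|\le L\|\nabla d(x)\|\qquad\forall x\in G\setminus E.\tag{10}$$

*At each $x^0\in E$, we have $d(x)=O(\|x-x^0\|^2)$ and $\nabla d(x)=O(\|x-x^0\|)$. In particular, $u$ and $v$ have the same directional derivatives at $x^0$.*

### 4.1 Removable Sets for B-Differentiable Functions

B-hypersurfaces play the role that $C^1$ hypersurfaces play for PS functions.

**Theorem 4** *Let $Z\subseteq O$ be arbitrary.*

*(a) If $Z$ contains no B-hypersurface, then every B-differentiable function on $O$ that is differentiable off $Z$ is strictly differentiable wherever its B-subdifferential has length zero.*

*(b) If $Z$ contains a B-hypersurface, then some B-differentiable function on $O$ is $C^\infty$ near each point of $O\setminus Z$ and has a B-subdifferential with exactly two elements at some point.*

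**Proof.** Part (a) follows from Corollary 2(b).

For (b), take a box $G\subseteq O$ of a B-hypersurface $M\subseteq Z$. By Lemma 2(b), $\varphi$ is strictly differentiable somewhere. Take the corresponding point of $M$ as the origin. Apply Lemma 4 to $u(x):=\max\{x_n-\varphi(x'),0\}$, with $E=M\cap G$ and $\mathcal U=\{G^+,G^-\}$.

The resulting $v$ is B-differentiable, vanishes on $G^-$, and is differentiable at no point of $E$. By (10), $\nabla v(x)\to p:=(-\nabla\varphi(0),1)$ as $x\to0$ in $G^+$. Hence $\partial_Bv(0)=\{0,p\}$. Now multiply $v$ by a function in $C_c^\infty(G)$ that equals $1$ near $0$. □

### 4.2 Subdifferentials of Almost Smooth Functions

Following [9], a locally Lipschitzian $f$ is **weakly almost smooth** (weakly AS) if, for each $\bar x\notin X_f$, the set $X_f\cap\mathbf B_\varepsilon(\bar x)$ is nonempty and path connected for all small $\varepsilon>0$. It is **AS** if it is also semismooth, and **strongly AS** if it is also strongly semismooth. For such $f$, $\bar x$ and $\varepsilon$, the set $S_f\cap\mathbf B_\varepsilon(\bar x)$ is connected, because $X_f$ is dense.

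A locally Lipschitzian function is weakly AS if its nonsmooth points lie in countably many affine subspaces $A_j$ of codimension at least two. Indeed, two smooth points $x,y$ in a ball can be joined by two segments through any point of the ball outside the affine hulls of all the sets $A_j\cup\{x\}$ and $A_j\cup\{y\}$.

**Theorem 5**

*(a) Let $f$ be weakly AS and $\bar x\notin S_f$. If $f$ is B-differentiable, then $\partial_Bf(\bar x)$ has positive length. If $f$ is AS, then $\partial_Pf(\bar x)$ is connected and has more than one point.*

*(b) Every nonempty compact connected subset $K$ of a hyperplane equals $\partial_Bf(0)=\partial_Pf(0)$ for some strongly AS function $f$ that is $C^\infty$ on $\mathbf R^n\setminus\{0\}$.*

**Proof.** Part (a) follows from Corollary 2(a), Theorem 3(b) and Lemma 2(b).

For (b) we nest bump functions, in the spirit of [2]. After rotating and adding a linear function, we may assume $0\in K\subset e_n^\perp$. Let $\Omega$ be a bounded connected open set containing $0$. Call $p\in\Omega$ *reachable* if some $\psi\in C_c^\infty(\mathbf R^n)$ has all its gradients in $\Omega$ and has gradient $p$ on a ball $\mathbf B_\lambda(y)$. The point $0$ is reachable.

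Fix $\chi\in C_c^\infty(\mathbf B_1(0))$ equal to $1$ near $0$. Adding $\chi((x-y)/\lambda)(q-p)^T(x-y)$ to $\psi$ changes the gradient only on $\mathbf B_\lambda(y)$, and by at most $\gamma\|q-p\|$, where $\gamma\ge1$ depends only on $\chi$. So $q$ is reachable whenever $p$ is reachable and $\gamma\|q-p\|<\operatorname{dist}(p,\mathbf R^n\setminus\Omega)$. The reachable set is therefore open and closed in $\Omega$, and hence equals $\Omega$.

Choose $p^j\in K$, $j\ge2$, having every point of $K$ as a cluster point. Let $\psi_j$ reach $p^j$ with $\Omega$ the open $2^{-j}$-neighborhood of $K$. Replacing $\psi_j$ by a function $\lambda\psi_j((\cdot-y)/\lambda)$, we may assume that it is supported in $\mathbf B_{4^{-j}}(2^{-j}e_n)$. These balls are disjoint.

Put $f:=\sum_j\psi_j$. This function is Lipschitzian. On the $j$th ball, both $f(x)$ and $\nabla f(x)^Tx$ are $O(4^{-j})=O(\|x\|^2)$. Thus $f$ is strongly semismooth, $\nabla f(0)=0$, and both subdifferentials at $0$ equal $K$. □

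### 4.3 The Principal Part

Qi and Tseng [9, Theorem 4] proved that $\partial_Pf=\partial_Bf$ for a locally Lipschitzian function with isolated nonsmooth points. They asked whether this holds for every weakly AS function. It does not, and under semismoothness the answer depends on the dimension.

**Theorem 6**

*(a) If $n=2$ and $f$ is AS, then $\partial_Pf=\partial_Bf$ on $O$.*

*(b) For $n=2$, there is a B-differentiable weakly AS function, defined near $0$, for which $0$ is an isolated element of $\partial_Bf(0)$ and $0\notin\partial_Pf(0)$.*

*(c) For each $n\ge3$, there is a strongly AS function, defined near $0$, with the same two properties.*

**Proof.** (a) Since $\partial_Pf$ has closed graph, it suffices to prove $\nabla f(\bar x)\in\partial_Pf(\bar x)$ for $\bar x\in F_f$. We may assume $\bar x=0$ and $\nabla f(0)=0$. Suppose that $0\notin\partial_Pf(0)$. Then $0\notin S_f$, and $\|\nabla f\|$ is bounded away from zero on $S_f$ near $0$. Semismoothness gives $\nabla f(x)^Tx=o(\|x\|)$. Hence

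$$\tau(x):=x_1\partial_2f(x)-x_2\partial_1f(x)$$

does not vanish on $S_f\cap\mathbf B_\varepsilon(0)$ for small $\varepsilon$. This set is connected and $\tau$ is continuous on it, so $\tau$ has constant sign.

By Lemma 2(b), on almost every circle in this ball centered at $0$, almost every point lies in $S_f$. On such a circle $\tau$ is the angular derivative of $f$, so its integral is zero. This is a contradiction.

(b) Tile the plane by equilateral triangles of unit side. Give the vertices the values $0,1,2$ so that adjacent vertices have different values, and let $u$ be the piecewise affine interpolant. Let $E$ be the vertex set, and let $\mathcal U$ consist of the interiors of the unions of two triangles sharing an edge. On each member of $\mathcal U$, the derivative of $u$ along the shared edge is a constant of absolute value at least $1$.

Lemma 4 with $L\eta\le\frac12$ gives a Lipschitzian, B-differentiable $v$ with $0\le v\le2$ and $\|\nabla v\|\ge\frac12$ off $E$. The same bound holds at any vertex where $v$ is differentiable, since there $v$ and $u$ have the same directional derivatives. On $O:=\mathbf B_{1/16}(0)$, define

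$$f(x):=\|x\|^2\,v\big(x/\|x\|^2\big),\qquad f(0):=0.$$

Then $\nabla f(0)=0$. For $x\in F_f\setminus\{0\}$, writing $y=x/\|x\|^2$, we have

$$\nabla f(x)=2v(y)\,x+\Big(I-\frac{2xx^T}{\|x\|^2}\Big)\nabla v(y).$$

The matrix is orthogonal, so these gradients are bounded and have norm at least $\frac14$. Thus $f$ is Lipschitzian and B-differentiable, and it has the two stated properties. It is smooth off a countable relatively closed set, so it is weakly AS.

(c) It suffices to treat $n=3$ with a function that is smooth off countably many segments, since we can then add dummy variables. We construct a piecewise affine function whose slope is bounded below tangentially but tends to zero radially, and then smooth it.

*The triangulation.* For $j\ge0$, divide each face of the octahedral surface $\Sigma_j:=\{x:\|x\|_1=2^{-j}\}$ into $4^j$ congruent equilateral triangles. The vertices are the points $4^{-j}m$ with $m\in\mathbf Z^3$ and $\|m\|_1=2^j$. Call the edges of these triangles *level edges*.

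Let $\Delta=abc$ be one of the triangles in $\Sigma_j$. The triangle $\frac12\Delta$ consists of four triangles of $\Sigma_{j+1}$, and the midpoints of its sides are $(a+b)/4$, $(b+c)/4$ and $(c+a)/4$. From the frustum $\operatorname{conv}(\Delta\cup\frac12\Delta)$, cut off the tetrahedron with vertices

$$a,\quad a/2,\quad(a+b)/4,\quad(a+c)/4,$$

and the two analogous tetrahedra at $b$ and $c$. What remains is a convex octahedron whose vertices are $a,b,c$ and the three midpoints. Divide it into four tetrahedra around the diagonal from $a$ to $(b+c)/4$.

These subdivisions agree on the common faces of neighboring frusta, so they triangulate $\{x:0<\|x\|_1\le1\}$. Every face of a tetrahedron contains a level edge. Every tetrahedron over $\Delta$ has two level edges parallel to different sides of $\Delta$.

*The piecewise affine function.* At the vertex $4^{-j}m\in\Sigma_j$, set

$$u(4^{-j}m):=4^{-j}\big((|m_1|+2|m_2|)\bmod3\big).$$

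Extend $u$ affinely to each tetrahedron and put $u(0):=0$. Along a level edge, $(|m_1|,|m_2|,|m_3|)$ changes by some $e_i-e_l$ with $i\ne l$, so the residue changes. The edge has length $\sqrt2\,4^{-j}$. Hence the slope of $u$ along every level edge has absolute value at least $1/\sqrt2$.

Let $g$ be the gradient of $u$ on a tetrahedron in the frustum over $\Delta\subset\Sigma_j$. The two level edges show that the component of $g$ parallel to $\Delta$ is bounded independently of $j$. An edge joining the two levels has the form $a/2+z$, where $z$ is parallel to $\Delta$ and $\|z\|=O(4^{-j})$. Therefore $g^Ta=O(4^{-j})$. Since $\|a\|\le2^{-j}$ and the component of $a$ normal to $\Delta$ has length $2^{-j}/\sqrt3$, the whole gradient $g$ is uniformly bounded.

Every point of the frustum has the form $ta+z$, with $\frac12\le t\le1$ and $z$ as above. It follows that $u$ is Lipschitzian and

$$u(x)=O(\|x\|^2),\qquad\nabla u(x)^Tx=O(\|x\|^2)\quad\text{a.e.}\tag{11}$$

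*Smoothing.* Let $O:=\{x:\|x\|_1<1\}$, and let $E$ consist of the origin and all points of $O$ on edges of tetrahedra. Let $\mathcal U$ consist of the sets $\operatorname{int}(Q\cup Q')\setminus E$, where $Q$ and $Q'$ are tetrahedra sharing a face. Let $f$ be the function given by Lemma 4 with $L\eta\le\frac15$. It is B-differentiable, and it is weakly AS because $E$ lies in countably many segments.

On each member of $\mathcal U$, the derivative of $u$ along a level edge of the shared face is constant. Thus (10) gives

$$\|\nabla f\|\ge\frac1{\sqrt2}-\frac15>\frac12\quad\text{on }O\setminus E.$$

If $f$ is differentiable at a point of $E\setminus\{0\}$, its gradient there equals that of $u$ on an adjacent tetrahedron, so the same bound holds. By (11), $\nabla f(0)=0$. Hence $0$ is isolated in $\partial_Bf(0)$ and does not belong to $\partial_Pf(0)$.

*Strong semismoothness.* Only points $x^0\in E$ need checking. For almost every $y$ near $x^0$,

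$$u(y)-u(x^0)-\nabla u(y)^T(y-x^0)=O(\|y-x^0\|^2).$$

For $x^0=0$ this is (11), and otherwise the left side vanishes. Put $y=x+d(x)z$ and integrate against $\kappa$. Using (10) and the bounds on $d$ and $\nabla d$ in Lemma 4, we obtain

$$f(x)-f(x^0)-\nabla f(x)^T(x-x^0)=O(\|x-x^0\|^2),\qquad x\notin E.$$

Since $E$ is null, every element of $\partial_Bf(x)$ is a convex combination of limits of gradients taken outside $E$ [4, Theorem 2.5.1]. The estimate therefore extends to all $x$ near $x^0$ and all elements of $\partial_Bf(x)$. □

Parts (b) and (c) call for one correction to [9]. Theorem 3 there asserts, among other things, that $\partial_Bf(\bar x)$ has no isolated element when $f$ is weakly AS and $\bar x\notin S_f$. That assertion is false as stated. Its proof treats the isolated element as a limit of gradients at smooth points. For AS functions, Theorem 5(a) gives a valid replacement in terms of $\partial_Pf$. Part (c) also shows that $\partial_Pf$ cannot be replaced by $\partial_Bf$ in our Theorem 3(b).

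## 5 Appendix

**Proof of Lemma 4.** For $x\in G\setminus E$, let

$$\rho(x):=\tfrac12\sup\{s\le1:\mathbf B_s(x)\text{ lies in a member of }\mathcal U\}.$$

This function is positive and continuous. Choose nonnegative $\psi_j\in C_c^\infty(G\setminus E)$, $j\ge1$, whose positivity sets cover $G\setminus E$. Multiplying them by small constants, we may assume that $\psi_j\le2^{-j}\rho$ and that the derivatives of $\psi_j$ of each order up to $j$ have norm at most $2^{-j}\eta$. Then $d:=\sum_j\psi_j$ has the required properties. At $x^0\in E$, the nonnegative function $d$ vanishes, and hence so does $\nabla d$. Taylor's theorem gives the stated bounds there.

The definition of $v$ shows that $|v-u|\le Ld$ and that $v$ has Lipschitz constant $(1+\eta)L$. On $G\setminus E$,

$$v(x)=d(x)^{-n}\int u(y)\,\kappa\Big(\frac{y-x}{d(x)}\Big)\,dy,$$

so $v$ is $C^\infty$ there. For fixed $x\in G\setminus E$, the function $u$ is differentiable at $y=x+d(x)z$ for almost every $z$ in the unit ball. Dominated convergence gives

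$$\nabla v(x)=\int\big[\nabla u(y)+(\nabla u(y)^Tz)\,\nabla d(x)\big]\kappa(z)\,dz,$$

which implies (10). □
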